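# Sharp Convergence Bounds and Optimal Sparsity Schedules for Top-K in SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-K sparsification lowers the communication cost of distributed stochastic gradient descent (SGD). Ruan et al. bounded its error under time-varying sparsity levels for smooth Polyak–Łojasiewicz losses, and derived a schedule from their bound. The true worst-case error and the best schedule remained unknown. This paper first proves upper and lower bounds that match, including constants, for small stepsizes and high compression. The earlier bound can be loose by an unbounded factor, and it can fail at large stepsizes. Second, we find the schedule that is optimal in this regime when the levels stay within a factor of three. For unrestricted levels, we determine the minimax error under a communication budget up to absolute constants, with a lower bound valid for every adaptive rule. Finally, we show that the error floor caused by sparsification disappears when the noise coordinates are i.i.d., symmetric and unimodal. With Gaussian noise, Top-K beats the minimax rate by a logarithmic factor.

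## I. Introduction

Exchanging gradients is often the most expensive part of distributed training. With Top-K, a worker transmits only the $k$ largest of its $d$ gradient coordinates. In its plain form, without error compensation, the method needs no memory at the workers, but its updates are biased.

Ruan et al. [1] asked how a budget of $K$ coordinates should be divided among $T$ rounds. Their main theorem bounds the error for levels $k_0,\dots,k_{T-1}$. For a constant level $k=\delta d$, stepsize $\eta\le 1/L$ and initial gap $\Delta$, it states

$$
\mathbb E F(\mathbf w_T)-F^*\le q\Delta+(1-q)\frac{\sigma^2(1-\delta+\eta L)}{2\mu\delta},\qquad q=(1-\eta\mu\delta)^T. \tag{1}
$$

Here $L$, $\mu$ and $\sigma^2$ are the smoothness, Polyak–Łojasiewicz (PL) and variance constants. Varying levels add a term that contains the unknown gradient norms. From this term they obtain AdapTop-K, which uses a high level, then a low one, then a high one again.

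In this paper, we replace that bound by sharp ones and solve the scheduling problem in the worst case. With $M$ workers and $\kappa=L/\mu$, the contributions are the following.

- **Sharp error bounds.** We give a bound for every schedule and every $\eta<2/L$, free of gradient norms. For a class of schedules that includes all nondecreasing ones and those tested in [1], it is asymptotically exact as $\eta L\to0$ and $k_t/d\to0$. We also find the exact error floor at high compression for every $\eta\le1/L$.
- **Optimal schedules.** For levels in a band, a low-then-high schedule minimizes both the upper and the lower bound. For unrestricted levels, the minimax noise term has order $\kappa\sigma^2d/(\mu MK)$. No rule improves on it, even one that sees all gradients and may use any number of rounds.
- **Symmetric noise.** If the noise coordinates are i.i.d., symmetric and unimodal, plain Top-K has no bias floor and has a linear speedup in $M$. For Gaussian noise its error is asymptotically $O\big(\kappa\sigma^2d/(\mu MK\log(ed/k))\big)$.

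## II. Related Work

The closest analysis to [1] is that of Ajalloeian and Stich [2] for general biased gradients. As $\eta\to0$, their theorem implies the floor in (1). They show that their floor is tight for an abstract biased oracle, but not for Top-K applied to unbiased gradients. They also observe experimentally that Top-K has no extra floor under Gaussian noise. Beznosikov et al. [3] prove the noiseless contraction rate, which our bound recovers, and show that Top-K can diverge with heterogeneous workers. Li and Li [4] obtain a non-vanishing bias term for nonconvex losses. Berg Thomsen et al. [5] give tight rates and two-cycle counterexamples for general contractive compressors with exact gradients. Error compensation [6], [7] removes the floor by changing the messages, and lies outside the model considered here.

Sparsity levels have also been adapted by online learning [8] and by hard thresholding [9]. Sattler et al. [10] compare sparse messages with infrequent ones empirically. Masiha et al. [11] prove that stochastic PL optimization needs $\Omega(\kappa\sigma^2/(\mu\epsilon))$ samples to reach error $\epsilon$. That result does not imply our budget lower bound, in which samples are free and only transmitted coordinates count. The assumption of symmetric unimodal noise is borrowed from the analysis of signSGD [12].

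## III. System Model

A server and $M$ workers minimize $F=\frac1M\sum_i f^i$ over $\mathbb R^d$. In round $t$, worker $i$ draws a stochastic gradient $\mathbf g_t^i$, and the server sets

$$
\mathbf w_{t+1}=\mathbf w_t-\frac{\eta_t}{M}\sum_{i=1}^M\mathcal C_{k_t}[\mathbf g_t^i]. \tag{2}
$$

The operator $\mathcal C_k$ keeps $k$ entries of largest magnitude. Ties may be broken in any way. We write

$$
\delta_t=k_t/d,\qquad \Delta_t=\mathbb EF(\mathbf w_t)-F^*,
$$

and assume $\Delta_0\le\Delta$. An *instance* consists of a loss, a starting point and a law for the stochastic gradients that satisfy the assumptions below. The worst-case form of the design problem of [1] is

$$
\min_{k_0,\dots,k_{T-1}}\ \sup_{\text{instances}}\Delta_T\qquad\text{s.t.}\quad\sum_tk_t\le K,\quad k_t\in\{0,\dots,d\}. \tag{3}
$$

## IV. Proposed Algorithm

We first analyze a given schedule and then optimize over schedules. Proofs are in the appendix.

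### A. Convergence Analysis

**Assumption 1** (Smoothness). $F$ is differentiable, and $F(\mathbf x)\le F(\mathbf y)+\langle\nabla F(\mathbf y),\mathbf x-\mathbf y\rangle+\frac L2\|\mathbf x-\mathbf y\|^2$ for all $\mathbf x,\mathbf y$.

**Assumption 2** (PL Condition [13]). For some $\mu\in(0,L]$ and all $\mathbf w$, $\|\nabla F(\mathbf w)\|^2\ge2\mu(F(\mathbf w)-F^*)$.

**Assumption 3** (Stochastic Gradients). Given the past, the $\mathbf g_t^i$ are independent, with laws that depend only on $i$ and $\mathbf w_t$. For some $\sigma>0$,

$$
\frac1M\sum_i\mathbb E\,\mathbf g_t^i=\nabla F(\mathbf w_t),\qquad\frac1M\sum_i\mathbb E\|\mathbf g_t^i-\nabla F(\mathbf w_t)\|^2\le\sigma^2 .
$$

For one worker or identical local losses, Assumption 3 follows from the one in [1]. Otherwise $\sigma^2$ also covers the dissimilarity of the local gradients. Some control of dissimilarity is necessary, by the divergence example in [3]. All our lower bounds use $f^i=F$.

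**Lemma 1** (Properties of Top-K). For every $\mathbf g$,

$$
\langle\mathbf g,\mathcal C_k[\mathbf g]\rangle=\|\mathcal C_k[\mathbf g]\|^2\ge\tfrac kd\|\mathbf g\|^2 .
$$

Both parts are immediate from the definition, and the inequality is the contraction property of [6]. The identity lets us account for the correlation between the noise and the selected coordinates.

For a constant stepsize $\eta$, put

$$
A=1-\frac{\eta L}2,\qquad B=1-\frac{\eta L}{2M},
$$

and for $\theta>0$ define

$$
S(\theta)=\sqrt{2\mu\Delta}\prod_{t<T}(1-\theta\eta\mu\delta_t)+\eta\mu\sigma\sum_{t<T}\sqrt{\delta_t}\prod_{t<j<T}(1-\theta\eta\mu\delta_j). \tag{4}
$$

Call a schedule *regular* if $k_0\ge1$, if $k_t\ge k_j/3$ whenever $j<t$, and if $2\mu\Delta\ge\sigma^2/(A^2\delta_0)$. The last condition says that $\Delta$ lies above the initial noise floor. The factor three covers AdapTop-K with the value $\gamma=1/2$ used in [1].

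**Theorem 1** (Upper Bounds for the Convergence Error). Let Assumptions 1–3 hold, and let $\eta_t=\eta\in(0,2/L)$.

(a) For every schedule and every $\alpha_t\in[0,A]$ with $\alpha_t<B$,

$$
\Delta_{t+1}\le(1-2\alpha_t\eta\mu\delta_t)\Delta_t+\eta\sigma^2\Big(\frac1{4(B-\alpha_t)}-\alpha_t\delta_t\Big). \tag{5}
$$

(b) For every regular schedule,

$$
\Delta_T\le\frac{S(A)^2}{2\mu}.
$$

(c) Let $k_t=k\ge1$, and let $\eta\le1/L$ or $M=1$. Then

$$
\Delta_T\le\Big(1-\frac{B\eta\mu k}d\Big)^T\Delta+\frac{\sigma^2}{2\mu}\Big(\frac d{kB^2}-1\Big).
$$

**Theorem 2** (Matching Lower Bounds). Let $\eta\in(0,2/L)$. Each statement below holds surely on some instance with a convex quadratic loss.

(a) Take a regular schedule and an odd integer $n\ge27$ with $n^3\max_tk_t\le d$. Then

$$
F(\mathbf w_T)-F^*\ge\Big(1-\frac1n\Big)\frac{S\big(1+\frac4{n-1}\big)^2}{2\mu}.
$$

(b) Let $k_t=k\ge1$, and let $m\ge2k$ be an integer with $Mm<d$. From a suitable starting point, the gap is constant in time and is at least

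$$
\frac{\sigma^2}{2\mu}\cdot\frac d{kB^2}\Big(1-\frac km\Big)\Big(1-\frac{Mm}d\Big).
$$

(c) Let $1\le k<d$, and fix any initial gap below $\frac{\sigma^2}{2\mu}(\frac dk-1)$. No choice of stepsizes and of levels $k_t\le k$ changes the gap.

These theorems have three consequences.

*Exact finite-time error.* Let $\eta L\to0$ and $\max_t\delta_t\to0$ with $\eta\mu\sum_t\delta_t$ bounded. The worst-case error of a regular schedule is then

$$
(1+o(1))\,\frac{S(1)^2}{2\mu}. \tag{6}
$$

For a constant level, write $\phi=\sigma^2/(2\mu\delta)$. In this limit, (1) is $q\Delta+(1-q)\phi$, whereas the true value is

$$
\big(q\sqrt\Delta+(1-q)\sqrt\phi\big)^2 .
$$

At $q=\sqrt{\phi/\Delta}$, the former is larger by a factor of at least $\frac14\sqrt{\Delta/\phi}$.

*Exact floor.* Taking $m=\lceil\sqrt{kd/M}\rceil$ shows that the floor in Theorem 1(c) is asymptotically exact as $Mk/d\to0$, at every stepsize it covers. By Theorem 2(c), it is also exact for every $k<d$ as $\eta L/M\to0$.

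*A correction to (1).* Take $M=1$, $d=16$, $k=1$, $m=4$ and $\eta=1/L$. Theorem 2(b) gives a permanent gap of at least $36\sigma^2/(2\mu)$, while (1) tends to $31\sigma^2/(2\mu)$. So (1) does not hold as stated. Its proof treats the noise and the compression error as uncorrelated. When $\eta L\le1$ and $\eta L<M$, choosing $\alpha_t=1/2$ in (5) proves (1) with $\eta L$ replaced by $\eta L/(M-\eta L)$.

### B. The Proposed LateTop-K Algorithm

As in [1], we first keep the levels in a band. Fix integers $1\le k_-<k_+\le\min\{3k_-,d\}$ and $K\in[Tk_-,Tk_+]$. LateTop-K spends everything above the minimum level as late as possible:

$$
k_t=k_-+\min\Big\{k_+-k_-,\ \big[K-Tk_--(T-1-t)(k_+-k_-)\big]_+\Big\}. \tag{7}
$$

**Corollary 1** (Optimal Schedule in a Band). Suppose that $2\mu\Delta\ge\sigma^2d/(A^2k_-)$, that $\theta\ge A$, and that $\theta\eta\mu k_+<d$. Among schedules with $k_-\le k_t\le k_+$ and $\sum_tk_t\le K$, the schedule (7) minimizes $S(\theta)$. Any schedule that decreases at some round has a strictly larger value.

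All these schedules are regular, so (7) minimizes the bounds of Theorems 1(b) and 2(a) simultaneously. It therefore solves the banded version of (3) in the limit (6). In particular, the early high-level phase of AdapTop-K is better spent at the end.

**Algorithm 1: LateTop-K**

*Input:* $T$, $K$, $k_-$, $k_+$, $\eta$, $\mathbf w_0$. For $t=0,\dots,T-1$:

1. All nodes compute $k_t$ from (7).
2. Worker $i$ draws $\mathbf g_t^i$ and uploads $\mathcal C_{k_t}[\mathbf g_t^i]$.
3. The server applies (2) and broadcasts $\mathbf w_{t+1}$.

### C. Unrestricted Sparsity Levels

We now allow all levels and let the stepsizes vary. Put $N=K/d$ and

$$
R(c)=\Delta e^{-cN/\kappa}+\min\Big\{\Delta,\ \frac{\kappa\sigma^2d}{\mu MK}\Big\}.
$$

**Theorem 3** (Minimax Error under a Budget). There is an absolute constant $C$ such that the following holds whenever $\kappa\ge C$, $d\ge18M$ and $T\ge N\ge2$.

(a) Some fixed choice of $k_t\in\{0,d\}$ and $\eta_t\le1/L$ with $\sum_tk_t\le K$ gives $\Delta_T\le C\,R(1/C)$ on every instance.

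(b) There is one instance on which

$$
F(\mathbf w_T)-F^*\ge R(C)/C
$$

for every realization of the noise and all choices of $\eta_t\in[0,1/L]$ and $k_t$ with $\sum_tk_t\le K$.

Part (a) is ordinary SGD with a two-phase stepsize as in [14]. The new statement is (b). It holds path by path, so it covers every rule that adapts the levels and stepsizes to the gradients. For comparison, a constant level has a floor of order $\sigma^2dT/(\mu K)$ when $K/T\le d/2$. This is of order $MT/\kappa$ times $\kappa\sigma^2d/(\mu MK)$.

### D. Symmetric Noise

The noise in the lower bounds is spread unevenly over the coordinates. Evenly spread symmetric noise behaves much better.

**Theorem 4** (No Bias Floor). Let Assumptions 1–3 hold. Suppose that, given $\mathbf w_t$, each $\mathbf g_t^i-\nabla F(\mathbf w_t)$ is a copy of a vector $\boldsymbol\xi$ whose coordinates are i.i.d. with a symmetric unimodal density. Let $\sigma_k^2\le\sigma^2$ be a uniform bound on $\mathbb E\|\mathcal C_k[\boldsymbol\xi]\|^2$.

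(a) For every schedule and all $\eta_t\le1/L$,

$$
\Delta_{t+1}\le\big(1-(2-\eta_tL)\eta_t\mu\delta_t\big)\Delta_t+\frac{\eta_t^2L\sigma_{k_t}^2}{2M}.
$$

(b) Let $\boldsymbol\xi\sim\mathcal N(0,\sigma^2I/d)$, $k_t=k\ge1$ and $\nu=\mathbb E\|\mathcal C_k[\boldsymbol\xi]\|^2/\sigma^2$. With suitable stepsizes, as $T\to\infty$ with $K=kT$ and all else fixed,

$$
\Delta_T\le(1+o(1))\frac{\kappa\sigma^2}{2\mu M\nu T}=O\Big(\frac{\kappa\sigma^2d}{\mu MK\log(ed/k)}\Big).
$$

The logarithmic gain is measured in transmitted coordinates, the cost used in (3). That cost does not charge for indices.

## V. Evaluation

We compare schedules through the exact formula (6); no training experiments are reported. Let $k=K/T$, $\phi=\sigma^2d/(2\mu k)$, $\Delta=100\phi$, $\eta\mu K/d=4$ and $k_\pm=(1\pm\frac12)k$.

| Schedule | Quantity | Value divided by $\phi$ |
|---|---|---|
| Constant level | bound (1) | 2.81 |
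| Constant level | exact worst case | 1.36 |
| AdapTop-K (low level in the middle half) | exact worst case | 1.14 |
| LateTop-K | exact worst case | 1.01 |

In this example AdapTop-K improves on a constant level, in line with the experiments of [1]. Sorting the same levels in increasing order lowers the error further at no cost.

## VI. Conclusion

We determined the worst-case error of Top-K SGD for regular schedules at small stepsizes and high compression, together with its error floor and the optimal schedule in a band. For unrestricted levels, dense rounds are minimax optimal up to constants, and adaptivity does not help. Under i.i.d. symmetric unimodal noise, the bias floor vanishes. Exact finite-time constants remain open at moderate compression, at large stepsizes, and for sharply decreasing schedules.

## VII. Appendix

### A. Proof for Theorem 1

**(a)** Condition on $\mathbf w_t$, drop the index $t$, and put $\mathbf a=\nabla F(\mathbf w)$. Let $\mathbf g$ be the stochastic gradient of a uniformly random worker, so that $\mathbb E\mathbf g=\mathbf a$. Define

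$$
\mathbf c=\mathcal C_k[\mathbf g],\quad\mathbf u=\mathbb E\mathbf c,\quad V^2=\mathbb E\|\mathbf c-\mathbf u\|^2,\quad v^2=\mathbb E\|\mathbf g-\mathbf a\|^2\le\sigma^2 .
$$

The average message $\mathbf h$ has mean $\mathbf u$. By independence, $\mathbb E\|\mathbf h\|^2\le\|\mathbf u\|^2+V^2/M$. Lemma 1 and Cauchy–Schwarz give

$$
\delta(\|\mathbf a\|^2+v^2)\le\|\mathbf u\|^2+V^2=\mathbb E\langle\mathbf g,\mathbf c\rangle\le\langle\mathbf a,\mathbf u\rangle+vV .
$$

By smoothness,

$$
\begin{aligned}
\frac{F(\mathbf w)-\mathbb EF(\mathbf w-\eta\mathbf h)}\eta
&\ge A\|\mathbf u\|^2+BV^2-vV\\
&\ge\alpha(\|\mathbf u\|^2+V^2)-\frac{v^2}{4(B-\alpha)}\\
&\ge\alpha\delta\|\mathbf a\|^2-v^2\Big(\frac1{4(B-\alpha)}-\alpha\delta\Big).
\end{aligned}
$$

The last bracket is nonnegative because $4\alpha(B-\alpha)\le B^2\le1$. So we may replace $v$ by $\sigma$, and the PL condition gives (5). The coefficient of $\Delta_t$ in (5) is nonnegative, since $2A\eta\mu\le(2-\eta L)\eta L\le1$.

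**(b)** We have $S(\theta)=s_T$, where

$$
s_0=\sqrt{2\mu\Delta},\qquad s_{t+1}=(1-\theta\eta\mu\delta_t)s_t+\eta\mu\sigma\sqrt{\delta_t}. \tag{8}
$$

Let $\theta\ge A$ and $\theta\eta\mu\delta_t\le1$ for all $t$. Then $s_{t+1}$ is a convex combination of $s_t$ and $\sigma/(\theta\sqrt{\delta_t})$. Induction and regularity give

$$
s_t\ge\frac\sigma{\theta\sqrt{\max_{j\le t}\delta_j}}\ge\frac\sigma{\theta\sqrt{3\delta_t}}. \tag{9}
$$

Take $\theta=A$ and $\alpha_t=A-\sigma/(2s_t\sqrt{\delta_t})$. By (9), $\alpha_t\in[0,A)$. Also $B-\alpha_t\ge\sigma/(2s_t\sqrt{\delta_t})$. If $2\mu\Delta_t\le s_t^2$, then (5) gives

$$
2\mu\Delta_{t+1}\le s_t^2-2A\eta\mu\delta_ts_t^2+2\eta\mu\sigma\sqrt{\delta_t}\,s_t=s_t^2+2s_t(s_{t+1}-s_t)\le s_{t+1}^2 .
$$

The claim follows by induction.

**(c)** In both cases $B/2\le A$. Take $\alpha_t=B/2$ in (5) and sum the geometric series. ∎

### B. Proof for Theorem 2

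We use the following noise. Suppose that $m$ gradient coordinates all equal $xb$, where $b>0$, and put $p=k/m$. To *boost* them to $\beta b$, report $\beta b$ on a uniformly random $k$-subset and $(x-p\beta)b/(1-p)$ on the rest. This is unbiased and has total variance

$$
k(\beta-x)^2b^2/(1-p). \tag{10}
$$

If $-\beta(1-2p)<x<\beta$, the entries outside the subset have magnitude less than $\beta b$.

**(a)** Let $X=\{1-2j/n:0\le j<n\}$. Since $n$ is odd, $0\notin X$. For each $x\in X$, reserve a class of $m=n\max_tk_t$ coordinates. Together the classes occupy at most $d/n$ coordinates. Let $\mathbf v$ equal $x$ on class $x$ and $1$ elsewhere, so that $D=\|\mathbf v\|^2\in[(1-1/n)d,d]$. The loss

$$
F(\mathbf w)=\frac{\mu}{2D}\langle\mathbf v,\mathbf w\rangle^2
$$

satisfies Assumptions 1 and 2. Its gradient is $b\mathbf v$ with $b=\mu\langle\mathbf v,\mathbf w\rangle/D$. Put $r=\sqrt D\,b$, so that $2\mu F=r^2$, and start at $r_0=s_0$.

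Let $\sigma'=\sigma\sqrt{1-1/n}$. In round $t$, choose the smallest $x\in X$ with $1-x<\sigma'/(\sqrt{k_t}\,b_t)$. Then

$$
1-x\ge\min\{2,\ \sigma'/(\sqrt{k_t}\,b_t)\}-2/n .
$$

Each worker independently boosts class $x$ to $\beta b_t$. We take $\beta\in(1,1+1/n)$ close enough to $1$ that (10) is at most $\sigma^2$. Since $p\le1/n$ and $x\ge-1+2/n$, Top-K selects exactly the boosted subset. Hence, deterministically,

$$
r_{t+1}=(1-\eta\mu k_t\beta x/D)\,r_t .
$$

Because $x\ne0$, we can choose $\beta$ so that $r_{t+1}\notin\{r_0,\dots,r_t\}$. The noise law is then a function of $\mathbf w$ alone. At all other values of $r$ we use exact gradients.

Put $\theta=(n+3)/(n-1)$. From $\beta x\le x+1/n$ and $\delta_t\le k_t/D\le\delta_tn/(n-1)$ we get

$$
r_{t+1}\ge(1-\theta\eta\mu\delta_t)r_t+\eta\mu\min\{2\delta_tr_t,\ \sigma'\sqrt{\delta_t}\}.
$$

For $n\ge27$ we have $\theta\sqrt3\le2$ and $\theta\eta\mu\delta_t\le1$. So (9) gives $2\delta_ts_t\ge\sigma\sqrt{\delta_t}$. Comparing with (8), induction yields $r_t\ge\sqrt{1-1/n}\,s_t>0$ for all $t$.

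**(b)** Give each worker its own class of $m$ coordinates. Let $F$ be the diagonal quadratic with curvature $L$ on these classes and $\mu$ elsewhere. Put $x=\eta L/(2M)=1-B$, and define $b>0$ by $kB^2b^2/(1-k/m)=\sigma^2$. Start where the gradient has magnitude $xb$ on the classes and magnitude $b'<b$ elsewhere.

Each worker adds to its own class the noise of a boost from $xb$ to $b$, multiplied coordinatewise by $\operatorname{sign}(w_j)$. By (10), the variance is at most $\sigma^2$. Top-K selects the boosted subset. A selected gradient coordinate moves from $\pm xb$ to $\pm(xb-\eta Lb/M)=\mp xb$.

Thus all magnitudes are preserved, and $F$ is constant. The classes contribute a positive amount to $F$. So for $b'$ close to $b$ we have $F\ge(d-Mm)b^2/(2\mu)$, which is the claim.

Replacing $\operatorname{sign}(w_j)$ by $Lw_j/(xb)$ clipped to $[-1,1]$ leaves the trajectory unchanged. It makes every stochastic gradient the gradient of a smooth sample loss, as in [1].

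**(c)** Let $F=\frac\mu2\sum_{j>k}w_j^2$, and put symmetric noise $\pm\sigma/\sqrt k$ on each of the first $k$ coordinates. Start with the other $d-k$ coordinates equal. Their gradient entries are smaller than $\sigma/\sqrt k$ in magnitude, so they are never selected. ∎

### C. Proof for Corollary 1

Put $h=\theta\eta\mu$ and $\varphi_t=\sigma/(\theta\sqrt{\delta_t})$. Then (8) reads $s_{t+1}=s_t-h\delta_t(s_t-\varphi_t)$, and (9) gives $s_t\ge\varphi_t/2$. Treating the levels as real variables,

$$
\frac{\partial s_T}{\partial\delta_t}=-h\Big(s_t-\frac{\varphi_t}2\Big)\prod_{j>t}(1-h\delta_j)\le0 .
$$

So we may use the whole budget. If $\delta_t>\delta_{t+1}$, swapping them lowers $s_{t+2}$ by $h^2\delta_t\delta_{t+1}(\varphi_{t+1}-\varphi_t)>0$. Hence every minimizer is nondecreasing.

For a nondecreasing schedule and $i<j$, we have $\varphi_u\ge\varphi_j$ for $u\le j$. Therefore

$$
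s_j-\frac{\varphi_j}2\ge\Big(s_i-\frac{\varphi_j}2\Big)\prod_{i\le u<j}(1-h\delta_u)\ge\Big(s_i-\frac{\varphi_i}2\Big)\prod_{i<u\le j}(1-h\delta_u).
$$

This says that $\partial s_T/\partial\delta_j\le\partial s_T/\partial\delta_i$.

Let $i$ be the first index with $k_i>k_-$, and let $j$ be the last with $k_j<k_+$. If both exist and $i<j$, move one unit continuously from $k_i$ to $k_j$. The schedule stays sorted, $s_T$ does not increase, and $\sum_tk_t^2$ increases. After finitely many moves we reach (7). ∎

### D. Proof for Theorem 3

**(a)** If the minimum in $R$ equals $\Delta$, send nothing. Otherwise use $2N_1$ dense rounds, where $N_1=\lfloor N/2\rfloor\ge N/4$. A dense round with $\eta\le1/L$ satisfies

$$
\Delta_{t+1}\le(1-\eta\mu)\Delta_t+\eta^2L\sigma^2/(2M).
$$

After $N_1$ rounds with $\eta=1/L$, the gap is at most $\Delta'=\Delta e^{-N_1/\kappa}+\sigma^2/(2\mu M)$. Next use $\eta=2/(\mu J)$ for $J=2\kappa,\dots,2\kappa+N_1-1$. Then

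$$
J(J-1)\Delta_{t+1}\le(J-1)(J-2)\Delta_t+2\kappa\sigma^2/(\mu M).
$$

Telescoping gives

$$
\Delta_T\le\min\Big\{1,\frac{2\kappa}{N_1}\Big\}\Delta'+\frac{2\kappa\sigma^2}{\mu MN_1}\le\Delta e^{-N_1/\kappa}+\frac{3\kappa\sigma^2}{\mu MN_1}.
$$

**(b)** For $F=\mu(\sum_jw_j)^2/(2d)$ with exact gradients, the final gap is

$$
\Delta\prod_t(1-\eta_t\mu\delta_t)^2\ge\Delta e^{-4N/\kappa}.
$$

This settles the case $N\le\kappa$. For $N>\kappa$, it suffices to build a second instance that forces the other term of $R$, and to use the harder of the two.

In the second instance, a variable $x$ must cross barriers that are open only when a vector $\mathbf y$ is small. Every message that advances $x$ also carries noise that pushes $\mathbf y$ outward.

*Step 1: the loss.* For $x\in\mathbb R$, $\mathbf y=(\mathbf y^1,\dots,\mathbf y^M)\in(\mathbb R^2)^M$, $\rho=\|\mathbf y\|$ and $H\ge100$, let

$$
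\psi(x,\mathbf y)=\frac{x^2}{2H}+\frac{\rho^2}2+4(1-\sin x)\frac{\rho^2}{1+\rho^2}.
$$

Its minimum is $0$, and its Hessian is bounded by an absolute constant. Its derivatives are

$$
\partial_x\psi=\frac xH-\frac{4\rho^2\cos x}{1+\rho^2},\qquad\nabla_{\mathbf y}\psi=G\mathbf y,\qquad G=1+\frac{8(1-\sin x)}{(1+\rho^2)^2}\in[1,17].
$$

Thus $\rho\le\|\nabla\psi\|$ and $|x|/H\le|\partial_x\psi|+2\rho\le3\|\nabla\psi\|$. It follows that $\psi\le13H\|\nabla\psi\|^2$.

Let $m=\lfloor d/(18M)\rfloor\ge d/(36M)$. Give each of the $2M+1$ scalar variables its own block of $3m$ coordinates. The other $d'\ge d/2$ coordinates are *idle*. Let $\Pi$ map $\mathbf w$ to its block sums divided by $\sqrt{3m}$, so that $\Pi\Pi^\top=I$. For a scale $\varepsilon>0$ fixed below, set

$$
F(\mathbf w)=\ell\varepsilon^2\psi(\Pi\mathbf w/\varepsilon),\qquad\ell=L/C_0,\qquad H=\ell/(26\mu).
$$

Here $C_0\ge7000$ is an absolute constant that exceeds the Hessian bound. For large $\kappa$ we have $H\ge100$, and Assumptions 1 and 2 hold.

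Write $(x,\mathbf y)=\Pi\mathbf w/\varepsilon$, and start at $(H,\mathbf 0)$. Measure gradients in units of $\ell\varepsilon$. A round with average message $\mathbf h$ then subtracts $z\Pi\mathbf h$ from $(x,\mathbf y)$, where $z=\eta\ell\le1/C_0$.

*Step 2: the noise.* Let $\lambda\ge800$ and $\Lambda=\lambda\sqrt M$. We describe single entries as multiples of $\Lambda/\sqrt{3m}$.

Worker $i$ puts symmetric noise $\pm1/\sqrt M$ on each idle coordinate. Writing $\mathbf y^i=(y_1,y_2)$, it also draws

$$
(\tau_1,\tau_2)=\pm(|y_2|,-|y_1|)/\|\mathbf y^i\|
$$

with a fair sign, or $\pm(1,0)$ if $\mathbf y^i=\mathbf 0$. Label its two blocks $P$ and $Q$ so that $\tau_P\ge0\ge\tau_Q$, and put $c_P=6$, $c_Q=5$. With $\operatorname{sign}(0)=1$, its noise in block $b\in\{P,Q\}$ is

- $\operatorname{sign}(y_b)(\tau_b-2c_b)$ on a uniformly random third of the block, called the *outward* entries;
- $\operatorname{sign}(y_b)(\tau_b+c_b)$ on the rest of the block.

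There is no other noise. The noise has mean zero. Its image under $\Pi$ lies in the plane of $\mathbf y^i$, is orthogonal to $\mathbf y^i$, and has norm $\Lambda$. Its squared norm is at most $288\Lambda^2$ on the two blocks and $12\Lambda^2$ on the idle coordinates. So Assumption 3 holds with $\varepsilon=\sigma/(18\ell\Lambda)$.

The block of $x$ has no noise, so every round gives $x_+=x-z\vartheta\,\partial_x\psi$ for some $\vartheta\in[0,1]$. When $|x|>4H$, this move is toward zero. By induction, $|x|\le5H$, $|\partial_x\psi|\le9$, and $x$ moves by at most $1$ per round.

*Step 3: the messages.* Suppose $\rho\le\lambda/200$. The true gradient entry in block $b$ is $\operatorname{sign}(y_b)\gamma_b$, where $\gamma_b=G|y_b|/\Lambda\le1/(10\sqrt M)$. In decreasing order of magnitude, the entries of worker $i$ are therefore:

1. its $2m$ outward entries;
2. the rest of block $P$;
3. the rest of block $Q$;
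4. the idle entries;
5. all other entries.

If $k\le2m$, only outward entries are sent. Then $x$ is unchanged and $\rho_+\ge\rho$.

If $2m<k\le6m+d'$, then $x$ is again unchanged. The message of worker $i$ projects to a vector $\mathbf v^i$ in its own plane, with components $\Lambda\operatorname{sign}(y_b)\omega_b$. Only inward entries can be missing, so $\omega_b\le\tau_b+\gamma_b$. Hence $\langle\mathbf y^i,\mathbf v^i\rangle\le G\|\mathbf y^i\|^2$. While $P$ is incomplete, $\omega_Q\le-3$. Once $P$ is complete, $\omega_P\ge\tau_P$ and $\omega_Q\le\tau_Q+1/10$. Since $\max\{\tau_P,|\tau_Q|\}\ge1/\sqrt2$, in both cases $\|\mathbf v^i\|\ge\Lambda/2$. The update is $\mathbf y^i_+=\mathbf y^i-z\mathbf v^i/M$.

If $k>6m+d'$, call the round *long*. Then $\mathbf y_+=\mathbf y-z(\mathbf n+GE\mathbf y)$, where $\mathbf n\perp\mathbf y$, $\|\mathbf n\|=\lambda$, and $E$ is diagonal with entries in $[0,1]$. The bracket has norm at least $\lambda/2$.

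Put $\chi=1/M$ in the second case and $\chi=1$ in the third. In both cases $\chi\le18k/d$, and

$$
\rho_+^2\ge\rho^2-34z\chi\rho^2+\frac{z^2\lambda^2}4\ge\rho^2-\frac{1156\chi^2\rho^4}{\lambda^2}. \tag{11}
$$

*Step 4: a potential.* Let $U=\min\{\rho^2,2\}$. Call a round *open* if it is long and $\rho<1$. We claim that, for an absolute constant $C_1$,

$$
U_+\ge U+z\,\mathbf 1_{\text{open}}-\frac{C_1k}{d\lambda^2}. \tag{12}
$$

For $\rho\le\lambda/200$, the last expression in (11) is increasing in $\rho^2$. So it is at least $U-4624\chi^2/\lambda^2$. Together with the case $k\le2m$, this covers the rounds that are not open. In an open round, the first inequality in (11) gives $\rho_+^2\ge\rho^2+z-1225/\lambda^2$, and $\rho^2+z\le2$.

For $\rho>\lambda/200$, the projected noises lie in orthogonal planes. Whichever entries are selected, their average has norm at most $17\lambda$. Hence $\rho_+\ge\rho-17z(\rho+\lambda)\ge\rho/2\ge2$, and $U_+=2$. This proves (12). Summing over rounds gives

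$$
\sum_{t\text{ open}}z_t\le2+C_1N/\lambda^2. \tag{13}
$$

*Step 5: the barriers.* The interval $(H/2,H)$ contains at least $H/20$ intervals $[2\pi j-1,2\pi j+1]$. On each of them $\partial_x\psi\le1$, and $\partial_x\psi\le0$ if $\rho\ge1$. So from inside such an interval, $x$ moves left only in open rounds, and by at most $z_t$. Every move has length at most $1$, so crossing the interval requires a leftward distance of at least $1$ from inside it. Thus $x_T\le H/2$ implies $\sum_{t\text{ open}}z_t\ge H/20$.

Choose an absolute constant $C_2$ so large that $\lambda^2\ge C_2N/\kappa$ implies both $\lambda\ge800$ and $C_1N/\lambda^2\le H/40$. For such $\lambda$, (13) forces $x_T>H/2$. The final gap is then at least a quarter of the initial gap, which equals

$$
\frac{\ell\varepsilon^2H}2=\frac{\sigma^2}{648\cdot26\,\mu M\lambda^2}.
$$

Take the smallest $\lambda\ge\sqrt{C_2N/\kappa}$ for which this is at most $\Delta$. The initial gap is then at least an absolute constant times $\min\{\Delta,\kappa\sigma^2/(\mu MN)\}$. ∎

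### E. Proof for Theorem 4

**(a)** The case $k=0$ is trivial. Otherwise use the notation of Appendix A. Let $\mathcal S$ be the selected set and $\pi_j=\Pr(j\in\mathcal S)$.

Fix $j$, and assume $a_j\ge0$ by symmetry. Given the other coordinates, $j$ is almost surely selected exactly when $|g_j|$ exceeds some threshold $\vartheta$. If $p$ is the noise density, unimodality and symmetry give

$$
\mathbb E[g_j\mathbf 1_{|g_j|\le\vartheta}]=\int_0^\vartheta y\,[p(y-a_j)-p(y+a_j)]\,dy\ge0,
$$

$$
\mathbb E[\xi_j\mathbf 1_{|g_j|\le\vartheta}]=\int_{-\vartheta-a_j}^{\vartheta-a_j}y\,p(y)\,dy\le0 .
$$

Hence $\pi_ja_j\le u_j\le a_j$. With $Z=\sum_j\pi_ja_j^2$, this yields $\langle\mathbf a,\mathbf u\rangle\ge Z$ and $\|\mathbf u\|^2\le\langle\mathbf a,\mathbf u\rangle$.

If $|a_i|=|a_j|$, then $\pi_i=\pi_j$. Raising $|a_i|$ makes $|g_i|$ stochastically larger, so it cannot lower $\pi_i$ or raise $\pi_j$. The $\pi_j$ are therefore ordered like the $|a_j|$. Since they sum to $k$, Chebyshev's sum inequality gives $Z\ge\delta\|\mathbf a\|^2$.

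Pointwise, $\|\mathbf c\|^2=2\langle\mathbf a,\mathbf c\rangle-\|\mathbf a_{\mathcal S}\|^2+\|\boldsymbol\xi_{\mathcal S}\|^2$, and $\|\boldsymbol\xi_{\mathcal S}\|\le\|\mathcal C_k[\boldsymbol\xi]\|$. Also $\mathbb E\|\mathbf h\|^2=(1-\frac1M)\|\mathbf u\|^2+\frac1M\mathbb E\|\mathbf c\|^2$. Smoothness now gives

$$
\frac{F(\mathbf w)-\mathbb EF(\mathbf w-\eta\mathbf h)}\eta\ge\Big(1-\frac{\eta L}2-\frac{\eta L}{2M}\Big)\langle\mathbf a,\mathbf u\rangle+\frac{\eta L}{2M}(Z-\sigma_k^2). \tag{14}
$$

The right side is at least $(1-\eta L/2)Z-\eta L\sigma_k^2/(2M)$. The PL condition proves (a).

**(b)** Here $C$ denotes constants independent of $t$, $T$ and $\eta$. Let $Y_t=F(\mathbf w_t)-F^*$, so that $2\mu Y_t\le\|\mathbf a\|^2\le2LY_t$.

The map $\mathbf a\mapsto\mathbf u=\mathbb E\,\mathcal C_k[\mathbf a+\boldsymbol\xi]$ is odd, and it is smooth because it is a Gaussian convolution. Its Jacobian at zero is $\frac d{\sigma^2}\mathbb E[\mathcal C_k[\boldsymbol\xi]\boldsymbol\xi^\top]$, which equals $\nu I$ by symmetry. Use Taylor's theorem for $\|\mathbf a\|\le1$ and $\langle\mathbf a,\mathbf u\rangle\ge0$ otherwise. This gives $\langle\mathbf a,\mathbf u\rangle\ge\nu\|\mathbf a\|^2-C\|\mathbf a\|^4$ for all $\mathbf a$. By (14),

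$$
\Delta_{t+1}\le\big(1-2(1-\eta L)\eta\mu\nu\big)\Delta_t+\frac{\eta^2L\nu\sigma^2}{2M}+C\eta\,\mathbb EY_t^2. \tag{15}
$$

To bound the last term, square the inequality

$$
0\le Y_{t+1}\le Y_t-\eta\langle\mathbf a,\mathbf h\rangle+\eta^2L\|\mathbf h\|^2/2 .
$$

Given $\mathbf w_t$, we have $\langle\mathbf a,\mathbf u\rangle\ge2\mu\delta Y_t$, $\mathbb E\|\mathbf h\|^2\le C(1+Y_t)$ and $\mathbb E\|\mathbf h\|^4\le C(1+Y_t^2)$. For small $\eta$, Young's inequality then gives

$$
\mathbb EY_{t+1}^2\le(1-4\eta\mu\delta+C\eta^2)\mathbb EY_t^2+C\eta^2\Delta_t+C\eta^4\le(1-2\eta\mu\delta)\mathbb EY_t^2+C\eta^3 .
$$

Take $t_1=\lceil T^{4/5}\rceil$, $J_t=\lceil T^{3/4}\rceil+(t-t_1)_+$ and $\eta_t=1/(\mu\nu J_t)$. The last recursion gives $\mathbb EY_t^2=O(T^{-3/2})$ for all $t\ge t_1$, and hence $\Delta_t=O(T^{-3/4})$. Uniformly over $t_1\le t<T$, inequality (15) becomes

$$
\Delta_{t+1}\le\Big(1-\frac2{J_t}\Big)\Delta_t+\frac1{J_t^2}\Big(\frac{\kappa\sigma^2}{2\mu M\nu}+o(1)\Big).
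$$

Multiply by $J_t(J_t-1)$ and telescope. The initial term is $O(T^{3/4})$, and $J_{T-1}\sim T$. This proves the first bound.

Finally, choose $k$ disjoint groups of $\lfloor d/k\rfloor$ coordinates. In each group the largest $\xi_j^2$ has expectation $\Omega\big(\frac{\sigma^2}d\log\frac{ed}k\big)$. Hence $\nu=\Omega\big(\frac kd\log\frac{ed}k\big)$, which gives the second bound. ∎
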